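# Linear Combination of Saved Checkpoints Beats Every Averaging Rule: Optimal Rates for Searched Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Searching for a linear combination of saved checkpoints (LCSC) is reported to shorten the training of consistency models by an order of magnitude. The accompanying theory shows only that such combinations differ from every exponential moving average (EMA). In this work, we determine how much the search is worth. Let $\tau_k$ be the sum of the eigenvalues of the gradient noise covariance after the $k$ largest are removed. On $\beta$-strongly convex problems, any method that sees only $N$ stochastic gradients has worst-case error $\Omega(\tau_0/\beta N)$. We prove two kinds of results. **(a) Training cost.** When the noise dominates the curvature of the data loss and $K$ exceeds a condition number, searching over $K$ checkpoints of plain SGD gives error $O(\tau_{cK}/\beta N)$. No optimizer can produce a $K$-dimensional search space that beats $\Omega(\tau_K/\beta N)$. For eigenvalues $j^{-a}$ with $a>1$, the total number of gradient calls and exact evaluations falls from $1/\varepsilon$ to $\varepsilon^{-1/a}\log(1/\varepsilon)$, which is optimal up to the logarithm. We also find the rate for non-smooth losses and show that negative coefficients are necessary. **(b) Trained models.** Without convexity, sufficiently noisy checkpoints span a nearly optimal search space for evaluation metrics that differ from the training loss.

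## 1 Introduction

Liu et al. (2025) save a few hundred checkpoints of a diffusion or consistency model and search for the combination with the best evaluation score. They report training speedups of up to 23×, and they find that negative coefficients can matter. Their Theorem 3.3 shows that a combination of three EMA weights is not itself an EMA weight. It leaves open whether searching converges faster than averaging, by how much, and whether another method could do better with the same budget.

Classical theory suggests that little can be gained, since averaged SGD is already optimal among methods that use only stochastic gradients. The search, however, also evaluates the objective. These evaluations can be cheap: in the CIFAR-10 distillation timings of Liu et al., one costs about three training steps. We therefore study optimization with $N$ noisy gradients and a number of exact evaluations far below the number of weights.

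**The search removes the leading directions of the gradient noise.** The directions in which the final model is most uncertain are also those in which the checkpoints differ most. With $K$ checkpoints, the search cancels about $K$ of them without knowing what they are. For noise eigenvalues $j^{-a}$ with $a>1$, we obtain the following worst-case rates.

| Output | Error after $N$ steps | Theorem |
|---|---|---|
| EMA, or any method that uses only gradients | $\Omega(1/N)$ | 3.1, 5.2 |
| Best nonnegative combination of all iterates | $\Omega(1/(N\log^{a-1}N))$ | 3.1 |
| Best combination of $K$ checkpoints, non-smooth loss | $\tilde\Theta(\min\{1/N,\,K^{-a}\})$ | 5.1, 5.2 |
| Best combination of $K$ checkpoints, smooth loss | $\Theta(K^{1-a}/N)$ | 5.1, 5.2 |

The lower bounds in the last two rows hold for every optimizer and every way of choosing the checkpoints. Plain SGD attains them.

**Organization.** Sec. 2 reviews related work. Sec. 3 gives the framework and the limits of averaging. Sec. 4 defines the search. Sec. 5 states the main results, and Sec. 6 discusses their scope. Proofs are in App. A.

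## 2 Background and Related Work

**Weight Averaging.** On non-smooth strongly convex problems, the last SGD iterate has error $O(\log N/N)$ (Shamir & Zhang, 2013), and suffix averaging gives the optimal $O(1/N)$ (Rakhlin et al., 2012). On smooth problems, averaging attains the optimal asymptotic covariance (Polyak & Juditsky, 1992). Recent analyses of merging treat the damping of oscillations (Zhou et al., 2026), the trade-off between lag and variance (Ousherovitch & Wang, 2026), and the imitation of other learning rate schedules (Wang et al., 2026). To our knowledge, none of them gives rates for coefficients searched on the objective.

**Extrapolation.** Signed combinations accelerate gradient descent on nearly quadratic problems (Scieur et al., 2016). Their known worst-case benefit on general smooth convex problems is of lower order (Luner & Grimmer, 2024). These coefficients are computed without evaluating the objective, so our $\Omega(1/N)$ bound applies to them.

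**Search in Random Subspaces.** Independent random vectors capture the leading eigenspace of their covariance. This fact underlies the randomized SVD (Halko et al., 2011) and random quadrature (Bach, 2017). It also underlies learning on random subspaces (Lacotte et al., 2019; Della Vecchia et al., 2021), whose guarantees for linear models are the closest precedent for Theorem 5.1(b). Maheswaranathan et al. (2019) use the span of surrogate gradients to guide evolutionary search.

In our setting the vectors come from one dependent trajectory, and the error to be cancelled is produced by the same noise. The main new results are the joint rate in $N$ and $K$ and the matching lower bounds. Lemma A.2 adapts the PAC-Bayesian argument of Oliveira (2016) to a martingale small-ball condition like that of Simchowitz et al. (2018).

## 3 Theoretical Motivation

### 3.1 Analysis Framework

Write $|u|$ for the Euclidean norm and $\|u\|_A^2=u^\top Au$. We minimize
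$$f(\theta)=\ell(\theta)+\tfrac\beta2|\theta|^2,\qquad\theta\in\mathbb R^d,$$
where $\ell$ is convex and $G$-Lipschitz. The minimizer is $\theta^*$, and the *error* of $\theta$ is $f(\theta)-f(\theta^*)$. We use the step sizes analyzed by Liu et al., starting from $\theta_0=0$:
$$\theta_n=\theta_{n-1}-\frac{\beta\theta_{n-1}+g_n+\xi_n}{\beta n},\qquad g_n\in\partial\ell(\theta_{n-1}).\tag{1}$$
The subgradient $g_n$ is determined by the past, and $\xi_n$ is the noise.

**Noise.** Liu et al. stress that the gradient variance of these models does not vanish during training. We assume this direction by direction. There are $\Sigma\succ0$ with $\operatorname{tr}\Sigma\le G^2$ and $\rho\in(0,1/2]$ such that, for all $u$,
$$\mathbb E_{n-1}\xi_n=0,\qquad \mathbb E_{n-1}\langle u,\xi_n\rangle^2\ge\rho\|u\|_\Sigma^2,\qquad \mathbb E_{n-1}\langle u,\xi_n\rangle^4\le\|u\|_\Sigma^4.\tag{2}$$
Here $\mathbb E_{n-1}$ conditions on the past. The noise may depend on the trajectory and need not be Gaussian. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and put
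$$\tau_k=\sum_{j>k}\lambda_j.$$

**Losses.** We consider two classes.

- In the *non-smooth class*, every subgradient $g$ of $\ell$ satisfies $\|g\|_{\Sigma^{-1}}\le1$.
- In the *smooth class*, $\nabla^2\ell\preceq L\Sigma$. The condition number is $\kappa=LG^2/\beta$.

For example, consider regression on features $\phi\sim\mathcal N(0,S)$ with independent standard Gaussian label noise and the pseudo-Huber loss $\sqrt{1+x^2}$. It belongs to both classes with $\Sigma=9S$, $L=1$ and an absolute $\rho$. Indeed, the sample gradient along $u$ is bounded by $|\langle u,\phi\rangle|$. Its magnitude is above $c\|u\|_S$ with constant probability and below half of that with constant probability, which gives the variance lower bound.

Unless stated otherwise, $c,C>0$ depend only on $\rho$ and on a failure probability $\delta$.

### 3.2 The Suboptimality of EMA and of Nonnegative Coefficients

**Theorem 3.1.** *Let $\ell$ be linear and let the $\xi_n$ be independent $\mathcal N(0,\Sigma/2)$.*

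*(a) For any fixed real coefficients with sum one, $\sum_{n=1}^N\alpha_n\theta_n$ has expected error at least $\tau_0/(4\beta N)$.*

*(b) Let $r=\lceil C\log(2N)\rceil<d$, with $C$ a large absolute constant. With probability at least $1-1/(2N)$, every convex combination of $\theta_1,\dots,\theta_N$ has error at least $\tau_r/(16\beta N)$.*

Part (b) covers an EMA rate tuned in hindsight. Even with all $N$ iterates available, nonnegative coefficients remove only $O(\log N)$ directions. The reason is related to a known fact: a random walk in $\mathbb R^r$ needs exponentially many steps to surround the origin (Tikhomirov & Youssef, 2017).

## 4 Method

### 4.1 Definition of the Search Problem

Choose a saving interval $\Delta\ge1$ with $K\Delta\le N/2$, and save the iterates at $n_i=N-(K-i)\Delta$ for $i=0,\dots,K$. The search space and its error are
$$\mathcal H=\Big\{\sum_{i=0}^K\alpha_i\theta_{n_i}:\sum_{i=0}^K\alpha_i=1\Big\},\qquad \operatorname{err}(\mathcal H)=\min_{\mathcal H}f-f(\theta^*).$$
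This is the problem posed by Liu et al., with $f$ as the metric.

### 4.2 Evolutionary Search

We use the Gaussian random search of Nesterov & Spokoiny (2017). Start at $z_0=\theta_N$. At each step, draw a standard Gaussian vector $v$ in the span of the checkpoint differences and set
$$z_{m+1}=z_m-\frac{\partial_vf(z_m)}{6\beta K}\,v.\tag{3}$$
Drawing $v$ requires only the Gram matrix of the checkpoints. Two evaluations of $f$ give the directional derivative $\partial_vf$ to any desired accuracy.

**Proposition 4.1.** *In the smooth class with $\kappa\le K$, each step of (3) multiplies $\mathbb E[f(z_m)-\min_{\mathcal H}f]$ by at most $1-1/(6K)$.*

## 5 Main Results

### 5.1 Results on Reducing the Training Cost

**Theorem 5.1 (upper bounds).** *Let $1\le k<d$ and $K\ge Ck$. Each of the following holds with probability at least $1-\delta$.*

*(a) In the smooth class with $\kappa\le k$, for any admissible $\Delta$,*
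$$\operatorname{err}(\mathcal H)\le C\,\frac{\tau_k}{\beta N}.$$
*The search (3) reaches this error with $O(K\log(5kG^2/\tau_k))$ evaluations.*

*(b) In the non-smooth class with $\Delta=1$,*
$$\operatorname{err}(\mathcal H)\le C\,\frac{\tau_k}{\beta k}.$$

In (a), the gains from training and from searching multiply. Compared with averaging, the speedup is of order $\tau_0/\tau_k$, however long the run is.

For (b), we can also use the last iterate, which lies in $\mathcal H$. Shamir & Zhang (2013) bound its expected error by $O(B\log N/\beta N)$ when the stochastic gradients of $f$ have second moment at most $B$. In (1) we may take $B=8G^2$.

The next theorem allows any randomized algorithm, even one that knows $\Sigma$. The algorithm outputs an arbitrary affine space $\mathcal H$ of dimension at most $K$ and is credited with the best point in it.

**Theorem 5.2 (lower bounds).** *Let the noise be independent $\mathcal N(0,\Sigma/2)$, and let the algorithm make $N$ adaptive gradient queries. The following hold with an absolute $c>0$.*

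*(a) Suppose it also makes $T$ adaptive exact evaluations of $f$. For some loss in the smooth class, with probability at least $1/2$,*
$$\operatorname{err}(\mathcal H)\ge c\,\frac{\tau_{K+T}}{\beta N}.$$

*(b) Suppose it makes no evaluations before choosing $\mathcal H$. Let $r=\lceil\log N\rceil+8\le N$, $K\ge1$ and $r+2K\le d$. For some loss in the non-smooth class, with probability at least $1/5$,*
$$\operatorname{err}(\mathcal H)\ge\frac c\beta\min\Big\{\lambda_{r+2K},\ \frac{r\lambda_r}{N}\Big\}.$$

The two parts (a) match for every spectrum, up to constant factors in the error and in the number of checkpoints. The two parts (b), together with the last iterate, match up to logarithms for power-law spectra. In that case the worst-case exponent on non-smooth losses improves only once $K$ passes $N^{1/a}$.

**Corollary 5.3 (total cost).** *Let $\lambda_j=j^{-a}$ with $a>1$. Fix $a,\beta,G,L,\rho$, and allow $d$ to be arbitrarily large. To reach error $\varepsilon$ in the smooth class with probability $0.9$:*

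- *gradient queries alone require $\Omega(1/\varepsilon)$ calls;*
- *SGD followed by (3) uses $O(\varepsilon^{-1/a}\log(1/\varepsilon))$ calls, counting gradients and evaluations;*
- *every algorithm with both oracles requires $\Omega(\varepsilon^{-1/a})$ calls.*

To see this, note that $\tau_k\asymp(k+1)^{1-a}$ for $k\le d/2$. Apply Theorem 5.1(a) with $K=\lfloor N/2\rfloor$, and Theorem 5.2(a) with $K=0$.

### 5.2 Results on Enhancing Pre-trained Models

We now drop convexity and the update rule (1). The evaluation metric may also differ from the training loss.

**Theorem 5.4.** *Let $1\le k<d$ and $\mu=\tau_k/k$. Let $\vartheta_0,\dots,\vartheta_K$ be any adapted checkpoints, with affine hull $\mathcal H$. Suppose that for some constants $\eta_i>0$, the increments $X_i=(\vartheta_i-\vartheta_{i-1})/\eta_i$ satisfy*
$$\mathbb P_{i-1}\big(|\langle u,X_i\rangle|\ge\|u\|_\Sigma\big)\ge p\ \text{ for all }u,\qquad \mathbb E\|X_i\|^2_{(\Sigma+\mu I)^{-1}}\le Mk.\tag{4}$$
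*Let $K\ge C(p,M,\delta)\,k$. With probability at least $1-\delta$, the following holds simultaneously for all $R,\epsilon\ge0$ and all metrics $\mathcal F$. If*
$$|\mathcal F(\theta)-\mathcal F(\theta')|\le\|\theta-\theta'\|_\Sigma+\epsilon|\theta-\theta'|$$
*on the ball $B_R$ of radius $R$ around $\vartheta_K$, then*
$$\min_{\mathcal H\cap B_R}\mathcal F\le\min_{B_R}\mathcal F+R\big(\sqrt{\tau_k/k}+\epsilon\big).$$
*For $\epsilon=0$, no affine space of dimension $K<d$ has such a guarantee with an excess below $R\sqrt{\lambda_{K+1}}$.*

The two bounds agree up to a constant for power-law spectra when $K\asymp k$. By Lemma A.1, consecutive SGD iterates on any loss satisfy (4), provided the noise obeys (2) and the gradients have $\|g\|^2_{\Sigma^{-1}}\le k$.

The radius $R$ is unrelated to the distance travelled. A short fine-tuning run can therefore span good models far beyond the region it visited.

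The norm $\|\cdot\|_\Sigma$ is natural for denoising. Take a squared loss whose target has covariance at least $s^2I$ given the input, and let $J$ be the Jacobian of the output with respect to the weights. By the law of total variance, the sample gradient has covariance at least $s^2\,\mathbb E[J^\top J]$. Hence $\|\cdot\|_\Sigma$ controls the linearized change in the network's output.

### 5.3 Generalization to Averaged Checkpoints

The same law holds when running averages $\bar\theta_n$ are saved, with no assumed relation between noise and curvature. Suppose the metric is minimized at the limit $\theta^*$ of training. Choose coordinates in which its Hessian there is the identity, so that its excess is locally half the squared distance to $\theta^*$.

**Theorem 5.5.** *Let $S_n=n(\bar\theta_n-\theta^*)$, let $\mathcal H$ be the affine hull of the saved averages, and let $V\succ0$.*

*(a) Suppose $N^{-1/2}S_{\lfloor tN\rfloor}$ converges in finite-dimensional law to a Brownian motion with covariance $V$. Save at times $\lfloor t_iN\rfloor$, where $0<t_0<\dots<t_K=1$ and $K<d$ are fixed. Then, whatever the $t_i$,*
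$$N\operatorname{dist}(\theta^*,\mathcal H)^2\ \Longrightarrow\ D_K:=\operatorname{dist}\big(Y_0,\operatorname{span}(Y_1,\dots,Y_K)\big)^2,$$
*where the $Y_i$ are independent $\mathcal N(0,V)$. For $0\le k\le K-2$,*
$$\tau_K(V)\le\mathbb ED_K\le\frac{K-1}{K-k-1}\,\tau_k(V).$$

*(b) Suppose $S_n=\sum_{t\le n}\xi_t+R_n$, where $\xi$ satisfies (2) with $\Sigma=V$ and $\mathbb E|R_n|^2\le An^{1-\gamma}$ for some $\gamma\in(0,1]$. Save as in Sec. 4.1 with $\Delta=\lfloor N/2K\rfloor\ge1$. If $1\le k<d$, $K\ge Ck$ and $AKN^{-\gamma}\le c\,\tau_k(V)/k$, then with probability at least $1-\delta$,*
$$\operatorname{dist}(\theta^*,\mathcal H)^2\le C\,\tau_k(V)/N.$$

The hypothesis of (a) is the functional central limit theorem for averaged SGD (Lee et al., 2022), where $V$ is the Polyak–Juditsky covariance. Averaging alone has limiting mean $\operatorname{tr}V$. The search replaces it by $\mathbb ED_K$, which is exactly the expected squared Frobenius error of a randomized SVD of $V^{1/2}$ with $K$ test vectors.

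If $V$ has eigenvalues $j^{-a}$, part (b) with $K\asymp N^{\gamma/(a+1)}$ gives the rate $N^{-1-\gamma(a-1)/(a+1)}$.

## 6 Discussion and Conclusion

**Analysis of Search Patterns.** Liu et al. observe that negative coefficients can be important, that denser saving tends to help, and that brief fine-tuning supplies useful checkpoints. Theorems 3.1, 5.1 and 5.4 give a mechanism for each observation. They also predict where the gain disappears: if the spectrum is flat and $K\ll d$, then $\tau_K\approx\tau_0$.

**Limitations.** The evaluations are exact and supply information that the gradients lack. Our results count oracle calls, and they do not claim a saving in data when the metric is itself estimated from samples. The noise must stay comparable to one fixed matrix, which we have not verified for trained diffusion networks. Theorem 3.1(b) concerns the step sizes in (1). For non-smooth and non-convex metrics, we bound the best point of $\mathcal H$ but not the cost of finding it.

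Within this framework, a search over $K$ checkpoints replaces the trace of the noise covariance by its tail, and no other choice of $K$ directions does essentially better.

## A Proof of Theoretical Analysis

Put $\mu=\tau_k/k$ and $\|v\|_*=\|v\|_{(\Sigma+\mu I)^{-1}}$, so that $\|v\|_*\le\|v\|_{\Sigma^{-1}}$. By (2) and Jensen's inequality, $\mathbb E_{n-1}\xi_n\xi_n^\top\preceq\Sigma$. Hence
$$\mathbb E\|\xi_n\|_*^2\le\sum_j\frac{\lambda_j}{\lambda_j+\mu}\le k+\frac{\tau_k}\mu=2k.\tag{5}$$
Each upper bound intersects at most five events, and we allow each to fail with probability $\delta/5$.

**Lemma A.1.** *If $\mathbb EY=0$, $\mathbb EY^2\ge\rho\sigma^2$ and $\|Y\|_{L^4}\le3\sigma$, then for every real $s$,*
$$\mathbb P\big(|s+Y|\ge\sigma\sqrt{\rho/2}\big)\ge\rho^2/400.$$

*Proof.* Let $X=s+Y$. Then $\mathbb EX^2\ge s^2+\rho\sigma^2$. By Cauchy–Schwarz,
$$\|X\|_{L^4}^2\le(|s|+3\sigma)^2\le(1+9/\rho)(s^2+\rho\sigma^2)\le(10/\rho)\,\mathbb EX^2.$$
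The Paley–Zygmund inequality gives $\mathbb P(X^2\ge\mathbb EX^2/2)\ge\rho^2/400$. ∎

**Lemma A.2.** *Let $X_1,\dots,X_J$ be adapted and satisfy (4). With probability at least $1-e^{-pJ/16}-256Mk/(p^2J)$,*
$$\sum_i\langle u,X_i\rangle^2\ge\frac{pJ}{16}\|u\|_\Sigma^2\qquad\text{for all $u$ with }\|u\|_\Sigma^2\ge\mu|u|^2.$$

*Proof.* Let $s=pJ/16$ and $A=s(\Sigma+\mu I)$. Define $\varphi_i(v)=\mathbf 1\{|\langle v,X_i\rangle|\ge1\}$ and $\psi_i(v)=\mathbb E_{i-1}\varphi_i(v)$. We have
$$\mathbb E_{i-1}e^{-\varphi_i(v)}=1-(1-e^{-1})\psi_i(v)\le e^{-\psi_i(v)/2}.$$
So $U(v)=\sum_i(\psi_i(v)/2-\varphi_i(v))$ satisfies $\mathbb Ee^{U(v)}\le1$ for every $v$.

Let $w\sim\mathcal N(0,A^{-1})$ be independent of everything else. By Fubini's theorem and Markov's inequality, $\mathbb E_we^{U(w)}\le e^s$ with probability at least $1-e^{-s}$. The relative entropy of $u+w$ with respect to $w$ is $\|u\|_A^2/2$. On this event, the Donsker–Varadhan inequality therefore gives
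$$\mathbb E_wU(u+w)\le s+\tfrac12\|u\|_A^2\qquad\text{for all }u.$$

By homogeneity, take $\|u\|_\Sigma=1$ and $\mu|u|^2\le1$, so that the right side is at most $2s$. Since $w$ is symmetric, $\mathbb E_w\varphi_i(u+w)\ge\varphi_i(u)/2$, and hence $\mathbb E_w\psi_i(u+w)\ge p/2$. Also,
$$\mathbb E_w\varphi_i(u+w)\le\mathbb E_w\langle u+w,X_i\rangle^2=\langle u,X_i\rangle^2+\|X_i\|_*^2/s.$$
Combining these bounds with $pJ/4=4s$ yields
$$\sum_i\langle u,X_i\rangle^2\ge2s-\frac1s\sum_i\|X_i\|_*^2.$$
The last sum exceeds $s^2$ with probability at most $JMk/s^2$. ∎

Call $u$ *normal* if it is orthogonal to all checkpoint differences, and let $\Pi$ be the orthogonal projector onto the normal vectors. The upper bounds rest on the property
$$\|u\|_\Sigma^2\le\mu|u|^2\qquad\text{for every normal }u.\tag{6}$$
If (6) holds, then $|\Pi v|^2=\langle\Pi v,v\rangle\le\|\Pi v\|_{\Sigma+\mu I}\|v\|_*\le\sqrt{2\mu}\,|\Pi v|\,\|v\|_*$. Thus
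$$|\Pi v|^2\le2\mu\|v\|_*^2\qquad\text{for every }v.\tag{7}$$
The bound is uniform in $v$, so it applies to vectors that depend on the trajectory.

For a sequence $(x_n)$, define the second differences
$$\mathsf D_jx=\frac{x_{n_{2j}}-2x_{n_{2j-1}}+x_{n_{2j-2}}}{\sqrt{2\Delta}},\qquad1\le j\le J=\lfloor K/2\rfloor.$$

**Lemma A.3.** *Let $(\theta_n)$ be any sequence saved as in Sec. 4.1, and let $S_n$ be a fixed multiple of $n(\theta_n-\theta^*)$. Every normal $u$ is orthogonal to every $\mathsf D_jS$.*

*Suppose also that $S_n=\sum_{t\le n}\xi_t+R_n$ with $\xi$ as in (2), and that $K\ge Ck$. Then with probability at least $1-\delta/5$, every normal $u$ that violates (6) satisfies*
$$c_0K\|u\|_\Sigma^2\le\sum_j\langle u,\mathsf D_jR\rangle^2,\tag{8}$$
*where $c_0>0$ depends only on $\rho$.*

*Proof.* For normal $u$, the number $\langle u,\theta_{n_i}-\theta^*\rangle$ does not depend on $i$. So $\langle u,S_{n_i}\rangle$ is affine in $i$, and its second differences vanish.

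Let $Z_j=\mathsf D_j(S-R)$. This is $(2\Delta)^{-1/2}$ times a sum of $2\Delta$ noise terms with fixed signs, and different $j$ use disjoint blocks. Given the past at time $n_{2j-2}$, the variable $\langle u,Z_j\rangle$ has mean zero and variance at least $\rho\|u\|_\Sigma^2$. Its $L^4$ norm is at most $3\|u\|_\Sigma$, by Burkholder's inequality $\|\sum_tY_t\|_{L^4}^2\le9\sum_t\|Y_t\|_{L^4}^2$ for martingale differences.

By Lemma A.1 and (5), the vectors $\sqrt{2/\rho}\,Z_j$ satisfy (4) with $p=\rho^2/400$ and $M=4/\rho$. Apply Lemma A.2, and use $\langle u,Z_j\rangle=-\langle u,\mathsf D_jR\rangle$ for normal $u$. ∎

### A.1 Proof of Theorem 3.1

For linear $\ell$, (1) gives $\theta_n-\theta^*=-(\beta n)^{-1}\sum_{t\le n}\xi_t$. Put $w_t=\sum_{n=t}^N\alpha_n/n$. Then $\sum_tw_t=1$, so $|w|^2\ge1/N$. The error of the combination is
$$\frac1{2\beta}\Big|\sum_tw_t\xi_t\Big|^2=\frac{|\Sigma^{1/2}\Gamma w|^2}{4\beta},$$
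where $\Gamma$ is a $d\times N$ standard Gaussian matrix. Taking expectations proves (a).

For (b), nonnegative $\alpha$ makes $w$ nonnegative and nonincreasing. Let $\mathcal T$ be the set of unit vectors with these two properties, and let $h\sim\mathcal N(0,I_N)$. Let $M_j$ be the largest absolute partial sum of $h$ within the block $[2^j,2^{j+1})$. Doob's inequality gives $\mathbb EM_j^2\le4\cdot2^j$.

For $w\in\mathcal T$, summation by parts gives $\langle w,h\rangle\le\sum_jw_{2^j}M_j$, and monotonicity gives $\sum_j2^jw_{2^j}^2\le2$. By Cauchy–Schwarz,
$$\omega:=\mathbb E\max_{w\in\mathcal T}\langle w,h\rangle\le\sqrt{8\log_2(2N)}.$$

Since $r<d$, there is $\nu>0$ with $\sum_j\min(\lambda_j,\nu)=r\nu$. Let $\Sigma'\preceq\Sigma$ be obtained by clipping the eigenvalues at $\nu$. At most $r$ of them are clipped, so $r\nu\ge\tau_r$.

For compact subsets $\mathcal T$ of the unit sphere, the min–max inequality of Gordon (1985) states that
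$$\mathbb E\min_{w\in\mathcal T}|\Sigma'^{1/2}\Gamma w|\ge\mathbb E|\Sigma'^{1/2}g|-\|\Sigma'\|_{\rm op}^{1/2}\,\omega,\qquad g\sim\mathcal N(0,I_d).$$
The Gaussian Poincaré inequality gives $\mathbb E|\Sigma'^{1/2}g|\ge\sqrt{(r-1)\nu}$. For large $C$, the right side is therefore at least $\frac34\sqrt{r\nu}$.

The minimum is a $\sqrt\nu$-Lipschitz function of $\Gamma$. So it is at least $\frac12\sqrt{r\nu}$ except with probability $e^{-r/32}\le1/(2N)$. Together with $|w|^2\ge1/N$, this proves (b). ∎

### A.2 Proof of Proposition 4.1

Let $P=I-\Pi$, $h=P\nabla f(z_m)$, $A=P(\beta I+L\Sigma)P$ and $\eta=1/(6\beta K)$. Then $\operatorname{tr}A\le\beta K+LG^2\le2\beta K$, and
$$\mathbb E\big[\langle h,v\rangle^2v^\top Av\big]=|h|^2\operatorname{tr}A+2h^\top Ah\le6\beta K|h|^2.$$
By Taylor's theorem, the expected decrease of $f$ is at least $\eta|h|^2-3\eta^2\beta K|h|^2=\eta|h|^2/2$. Strong convexity on $\mathcal H$ gives $|h|^2\ge2\beta(f(z_m)-\min_{\mathcal H}f)$, and the claim follows. ∎

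### A.3 Proof of Theorem 5.1

Let $g^*=-\beta\theta^*\in\partial\ell(\theta^*)$. Summing (1) gives
$$S_n:=-\beta n(\theta_n-\theta^*)=\sum_{t\le n}\xi_t+R_n,\qquad R_n=\sum_{t\le n}(g_t-g^*).\tag{9}$$

**(a) Step 1: the drift is small.** Let $a_t=\|g_t-g^*\|_{\Sigma^{-1}}$ and $b_t=\mathbb E\langle g_t-g^*,\theta_{t-1}-\theta^*\rangle\ge0$. Since $0\preceq\nabla^2\ell\preceq L\Sigma$, co-coercivity gives $\mathbb Ea_t^2\le Lb_t$. Expanding the square in (9),
$$\mathbb E|S_t|^2\le\mathbb E|S_{t-1}|^2-2\beta(t-1)b_t+5G^2.$$
Hence $\mathbb E|S_n|^2\le5G^2n$ and $\sum_{t\le n}(t-1)b_t\le5G^2n/(2\beta)$. Also $b_1\le2G^2/\beta$, because $|\theta^*|\le G/\beta$. It follows that $\sum_{t\le n}t\,\mathbb Ea_t^2\le7\kappa n$, and so
$$\sum_{n/2<t\le n}\mathbb Ea_t^2\le14\kappa\qquad\text{for every real }n\ge1.\tag{10}$$
Apply Cauchy–Schwarz on each block $(N2^{-i-1},N2^{-i}]$ and sum the resulting $L^2$ norms. This gives
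$$\mathbb E\|R_N\|_{\Sigma^{-1}}^2\le C\kappa N.\tag{11}$$

**Step 2: property (6).** Each $\mathsf D_jR$ is $(2\Delta)^{-1/2}$ times a signed sum of $2\Delta$ terms $g_t-g^*$ with $t>N/2$. By Cauchy–Schwarz,
$$\sum_j\langle u,\mathsf D_jR\rangle^2\le\|u\|_\Sigma^2\sum_{N/2<t\le N}a_t^2.$$
By (10) and $K\ge C\kappa$, the last sum is below $c_0K$ with probability at least $1-\delta/5$. Then no nonzero $u$ satisfies (8), and Lemma A.3 yields (6).

**Step 3: the error.** Let $\hat\theta$ be the Euclidean projection of $\theta^*$ onto $\mathcal H$. The vector $u=\hat\theta-\theta^*$ equals $\Pi(\theta_N-\theta^*)$, so it is normal. Since $L\mu\le\beta\kappa/k\le\beta$, (6) and (7) give
$$f(\hat\theta)-f(\theta^*)\le\tfrac12\big(\beta|u|^2+L\|u\|_\Sigma^2\big)\le\beta|u|^2\le\frac{2\mu\|S_N\|_*^2}{\beta N^2}.$$
By (5) and (11), $\mathbb E\|S_N\|_*^2\le4kN+C\kappa N\le CkN$. Markov's inequality and $\mu k=\tau_k$ give the stated error.

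**Step 4: the search.** Step 1 gives
$$\mathbb E[f(\theta_N)-f(\theta^*)]\le\frac{\beta(1+\kappa)}2\cdot\frac{5G^2}{\beta^2N}\le\frac{5kG^2}{\beta N}.$$
By Proposition 4.1, after $\lceil6K\log(5kG^2/\tau_k)\rceil$ steps the expected excess over $\min_{\mathcal H}f$ is at most $\tau_k/(\beta N)$. Apply Markov's inequality once more.

A difference quotient with increment $h$ is within $h\beta(1+\kappa)|v|^2/2$ of $\partial_vf$. The finitely many search iterates therefore converge to those of (3) as $h\to0$, and the bound holds for small $h$ after enlarging $C$.

**(b)** With $\Delta=1$ and $t=n_{2j}$, we have $\sqrt2\,\mathsf D_jS=\xi_t+(g_t-g_{t-1}-\xi_{t-1})$. The bracket is determined at time $t-1$. By Lemma A.1 and (5), the vectors $(2/\sqrt\rho)\,\mathsf D_jS$ satisfy (4) with $p=\rho^2/400$ and $M=24/\rho$. They are orthogonal to every normal vector by Lemma A.3, so Lemma A.2 gives (6).

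Let $\hat\theta$ minimize $f$ over $\mathcal H$. Some subgradient $u=g+\beta\hat\theta$, with $g\in\partial\ell(\hat\theta)$, is normal. Since $\Pi\hat\theta=\Pi\theta_N$,
$$u=\Pi(g+\beta\theta_N)=\Pi\Big(g-\frac1N\sum_{t\le N}g_t-\bar\xi\Big),\qquad\bar\xi=\frac1N\sum_{t\le N}\xi_t.$$
Strong convexity and (7) give
$$\operatorname{err}(\mathcal H)\le\frac{|u|^2}{2\beta}\le\frac\mu\beta\big(2+\|\bar\xi\|_*\big)^2.$$
Finally, $\mathbb E\|\bar\xi\|_*^2\le2k/N\le1$, and Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 5.2

**(a)** We use the standard Gaussian-prior argument for adaptive linear measurements (Traub et al., 1988). Let $\ell(\theta)=\langle b,\theta\rangle$ with $b\sim\mathcal N(0,\Sigma/(10N))$.

A gradient query reveals $b+\xi_n$ wherever it is made, so we may give all $N$ answers in advance. The posterior of $b$ is then Gaussian with covariance $\Sigma/(12N)$.

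An evaluation of $f$ reveals one linear functional of $b$, chosen from the past. This keeps the posterior Gaussian and lowers its covariance by a matrix of rank at most one. By interlacing, the $j$th eigenvalue after $T$ evaluations is at least $\lambda_{j+T}/(12N)$.

Since $\theta^*=-b/\beta$, we have $\operatorname{err}(\mathcal H)=|Y|^2/(2\beta)$, where $Y=\Pi(b+\beta z)$ for any fixed $z\in\mathcal H$. Given the transcript, $Y$ is Gaussian. The projector $\Pi$ removes at most $K$ dimensions, so the covariance of $Y$ has trace $s\ge\tau_{K+T}/(12N)$.

We may assume $s>0$. Whatever the mean of $Y$, $\mathbb Ee^{-t|Y|^2}\le(1+2ts)^{-1/2}$. Taking $t=50/s$ gives
$$\mathbb P(|Y|^2\le s/100)\le\sqrt{e/101}<0.17.$$
Also $\mathbb P(|b|>G)\le0.1$. Hence some $b$ with $|b|\le G$ has $\operatorname{err}(\mathcal H)\ge\tau_{K+T}/(2400\beta N)$ with probability at least $1/2$.

**(b)** We hide a linear piece of the loss in a region that the algorithm cannot locate. Replacing $f(\theta)$ by $f(\beta\theta)/\beta$ reduces the claim to $\beta=1$. In the eigenbasis of $\Sigma$, let $x$ denote the first $r$ coordinates and $y$ the next $2K$. Set
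$$t=\frac{\sqrt{\lambda_r}}3,\qquad R=\frac1{20}\sqrt{\frac{r\lambda_r}N},\qquad s=\min\Big\{\frac{\sqrt{\lambda_{r+2K}}}3,\ \frac R{20}\Big\}.$$
Then $2s\le R\le t$. Let $h(x)=|x|^2/2$ for $|x|\le t$, and $h(x)=t|x|-t^2/2$ otherwise. For $w\in\mathbb R^r$ with $|w|\le R$ and $v\in\mathbb R^{2K}$ with $|v|=s$, define
$$\begin{aligned}
\ell_w&=-\langle w,x\rangle+h(x-w)+s(|y|-s)_+,\\
\ell_{w,v}&=\max\big\{\ell_w,\ -\langle w,x\rangle+s^2-\langle v,y\rangle\big\}.
\end{aligned}$$
These functions are convex. Their subgradients have $x$-part of norm at most $2t$ and $y$-part of norm at most $s$. So they belong to the non-smooth class, and in particular they are $G$-Lipschitz.

*The minimizer.* The second branch plus $|\theta|^2/2$ is minimized at $(w,v,0)$, and the two branches agree there. Hence $\theta^*=(w,v,0)$ for the loss $\ell_{w,v}$.

*The hidden region.* The second branch can be active only where $h(x-w)\le2s^2$, that is, where $|x-w|\le2s$. Elsewhere, let the oracle return the subgradient of $\ell_w$, with a selection whose $y$-part depends only on $y$.

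Draw $w$ uniformly from its ball and $v$ uniformly from its sphere, independently. Run the algorithm on $\ell_w$, and let $E$ be the event that some query has $|x-w|\le2s$. Let $\mathbb Q$ be the law under which the algorithm runs on $\ell_0$ instead, independently of $w$. A volume bound gives
$$\mathbb Q(E)\le N(2s/R)^r\le N10^{-r}\le e^{-r}.$$
The gradients of $\ell_w$ and $\ell_0$ differ only in $x$, and by at most $2R$. The chain rule for relative entropy gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le4NR^2/\lambda_r=r/100$. Therefore
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}\le0.1.$$

*The error.* Outside $E$, the runs on $\ell_w$ and $\ell_{w,v}$ coincide when they share their randomness. The run on $\ell_w$ is independent of $v$. Condition on it, and project its output $\mathcal H$ onto the $y$-coordinates.

Choose an orthogonal projector $P$ of rank $K$ in $\mathbb R^{2K}$ that maps this projection to a single point $z$. Then $\operatorname{dist}(\theta^*,\mathcal H)\ge|Pv-z|$. By rotational symmetry, $|Pv|^2\ge s^2/2$ with probability $1/2$. Given this, $\langle Pv,z\rangle\le0$ with probability at least $1/2$.

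So with probability at least $0.9/4>1/5$,
$$\operatorname{err}(\mathcal H)\ge\tfrac12\operatorname{dist}(\theta^*,\mathcal H)^2\ge s^2/4.$$
Some fixed pair $(w,v)$ attains this probability. ∎

### A.5 Proof of Theorem 5.4

Every normal vector is orthogonal to all $X_i$, so Lemma A.2 gives (6). Let $\theta^\dagger$ minimize $\mathcal F$ on $B_R$, and let $\hat\theta$ be its projection onto $\mathcal H$. Since $\vartheta_K\in\mathcal H$, we have $\hat\theta\in B_R$ and $|\hat\theta-\theta^\dagger|\le R$. The difference is normal, so $\|\hat\theta-\theta^\dagger\|_\Sigma\le R\sqrt\mu$. This proves the upper bound.

Conversely, let $\mathcal H$ be any affine space of dimension $K$. The ellipsoid $\Sigma^{1/2}B_R$ contains a $(K+1)$-dimensional ball of radius $R\sqrt{\lambda_{K+1}}$. Some diameter of that ball is orthogonal to $\Sigma^{1/2}\mathcal H$. One of its endpoints, $\Sigma^{1/2}\theta^\dagger$, is at distance at least $R\sqrt{\lambda_{K+1}}$ from $\Sigma^{1/2}\mathcal H$. Take $\mathcal F(\theta)=\|\theta-\theta^\dagger\|_\Sigma$. ∎

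### A.6 Proof of Theorem 5.5

**(a)** The vectors $\sqrt N(\bar\theta_{\lfloor t_iN\rfloor}-\theta^*)$ converge jointly to $W(t_i)/t_i$, where $W$ is the limiting Brownian motion. By time inversion, these have the law of $W(1/t_i)$.

The last point $W(1)$ and the $K$ successive differences are independent centered Gaussians. The first has covariance $V$, and the others have covariances proportional to $V$. Rescaling the differences does not change their span, so the squared distance from the origin to the limiting hull has the law of $D_K$. This distance is continuous at affinely independent configurations, which have probability one. The continuous mapping theorem gives the limit.

If $P$ projects onto $\operatorname{span}(Y_1,\dots,Y_K)$, then $\mathbb ED_K=\mathbb E\operatorname{tr}((I-P)V)\ge\tau_K(V)$.

The upper bound is the calculation of Halko et al. (2011). In the eigenbasis of $V$, write $Y_0=V^{1/2}g$ and $(Y_1,\dots,Y_K)=V^{1/2}\Omega$. Let $g_1$ and $\Omega_1$ denote the first $k$ rows. The coefficients $x=\Omega_1^\dagger g_1$ cancel the first $k$ coordinates of $Y_0$, and they are independent of the remaining rows. The mean of an inverse Wishart matrix gives $\mathbb E|x|^2=k/(K-k-1)$. Hence $\mathbb ED_K\le(1+\mathbb E|x|^2)\,\tau_k(V)$, as claimed.

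**(b)** Since $\Delta\ge N/(4K)$,
$$\mathbb E|\mathsf D_jR|^2\le\frac{16AN^{1-\gamma}}{2\Delta}\le32AKN^{-\gamma}\le32c\mu.$$
For small $c$, Markov's inequality gives $\sum_j|\mathsf D_jR|^2\le c_0K\mu$ with probability at least $1-\delta/5$. A normal $u$ violating (6) would satisfy (8), and hence $\|u\|_V^2\le\mu|u|^2$, which is a contradiction. So (6) holds, and (7) gives
$$\operatorname{dist}(\theta^*,\mathcal H)^2=\frac{|\Pi S_N|^2}{N^2}\le\frac{4\mu\big\|\sum_{t\le N}\xi_t\big\|_*^2+2|R_N|^2}{N^2}.$$
The right side has expectation at most $8\tau_k(V)/N+2AN^{-1-\gamma}\le C\tau_k(V)/N$. Markov's inequality completes the proof. ∎
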